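# Accuracy limits of smooth nonexpansive recurrent networks for compressive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noiseless Lagrange programming neural network of Leung, Sum and Constantinides recovers sparse signals with hyperbolic tangent neurons, and its trajectories never move apart. This paper determines how far networks with these two features can be improved. We allow any number of neurons, under three assumptions: the activations obey a slope condition in a complex strip, the input weights are bounded, and a quadratic nonexpansiveness condition holds. For a fixed gain and a linear readout of norm polynomial in the running time $T$, the worst-case error is at least of order $1/(T\ln T)$. If basis pursuit recovers all $k$-sparse signals, a time-varying network of the original size attains $O(\sqrt{\ln T}/T)$ on those in the unit ball. A larger network with a polynomially bounded readout attains $O(1/(T\ln T))$, so the bound is sharp, including its logarithm. The results extend to every rate of contraction or expansion.

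**Keywords:** Neural circuit; Stability; Lower bound

## 1. Introduction

An analog neural circuit solves an optimization problem by evolving until its voltages are close to the solution. Stability theory tells us whether the circuit settles. For realtime use, we also need to know how accurate it can be after a given time.

Leung, Sum and Constantinides [1] applied the Lagrange programming neural network (LPNN) [2] to compressive sampling. They smoothed the $l_1$-norm, obtained hyperbolic tangent neurons, and proved global convergence in the noiseless case. The smoothing leaves an error, which they reduced by raising the gain or cascading neurons. Later LPNN models avoid smoothing by using nonsmooth units [3,4]. The locally competitive algorithm also uses such units, and it converges exponentially under suitable conditions [5]. All these results analyze particular circuits. They leave open whether a better wiring of smooth neurons could be nonexpansive and also converge exponentially to the sparse signal.

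The closest lower bounds concern other models. Bamberger, Heckel and Krahmer [6] showed that a ReLU network with one hidden layer cannot recover all 1-sparse signals. Approximation lower bounds are also known for stabilized neural differential equations [7], and for 1-Lipschitz feedforward networks in terms of depth [8]. To our knowledge, no earlier result bounds the sparse recovery error of smooth recurrent networks of arbitrary size in terms of running time.

This paper proves such a bound for the networks defined in Section 3.1. Let $a$ be the gain, and let $\mu$ be a certified bound on the rate at which trajectories separate. Define

$$\Lambda(t)=\int_0^t e^{\mu s}\,ds,\qquad A=a\Lambda(T),\tag{1}$$

and suppose that the readout matrix has norm at most $Q/\Lambda(T)$. For a fixed measurement matrix with $m<n$ and large $A$, we obtain three results.

- Every network in the class has worst-case error at least of order $1/(A\ln(2+Q))$.
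- If basis pursuit recovers all $k$-sparse signals, a network with $n+m$ states has error $O(\sqrt{\ln A}/A)$, with $Q=O(\sqrt{\ln A})$.
- If every $2k$ columns are independent and $Q\ge A^3$, the optimal error is of order exactly $1/(A\ln Q)$.

Thus, at fixed gain and bounded readout, convergence at exponential rate $r>0$ requires $\mu\ge r$ in this class. The noiseless network of [1] has $\mu=0$.

Section 2 gives the background. Section 3 proves the lower bound, and Section 4 constructs the two networks. Section 5 concludes the paper.

## 2. Background

### 2.1. Compressive sampling

Throughout, $\Phi\in\mathbb R^{m\times n}$ has rank $m<n$ and unit columns $\phi_j$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_j$ for the coordinate vectors. For $k\ge1$, let $\Sigma_k$ be the set of $k$-sparse vectors with $|x|\le1$. The *error* of a decoder $b\mapsto\hat x(b)$ is

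$$\sup_{x\in\Sigma_k}|\hat x(\Phi x)-x|.$$

Basis pursuit (BP) minimizes $|x|_1$ subject to $\Phi x=b$. It recovers every $k$-sparse vector uniquely if and only if

$$N_S(h):=|h_{S^c}|_1-|h_S|_1>0$$

for all $|S|\le k$ and all nonzero $h\in\ker\Phi$ [9, Theorem 4.5].

In that case, let $\alpha>0$ be the minimum of $N_S(h)$ over these sets and over unit vectors of the kernel. Let $\beta=(\alpha+\sqrt n)/\sigma_m$, where $\sigma_m$ is the smallest nonzero singular value of $\Phi$. For any $h$, the component $h_\perp$ orthogonal to the kernel satisfies $|h_\perp|\le|\Phi h|/\sigma_m$, and $N_S(h)\ge\alpha|h|-(\alpha+\sqrt n)|h_\perp|$. Hence, for every $k$-sparse $x^0$ and every $x$,

$$|x|_1-|x^0|_1\ge\alpha|x-x^0|-\beta|\Phi(x-x^0)|.\tag{2}$$

### 2.2. Lagrange programming neural networks

The noiseless model of [1] is

$$\frac{dx}{dt}=-\tanh(ax)+\Phi^T\lambda,\qquad \frac{d\lambda}{dt}=b-\Phi x.\tag{3}$$

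It converges to the minimizer $x_a(b)$ of $\sum_i\ln\cosh(ax_i)$ subject to $\Phi x=b$.

For $a\ge1$, this limit has error at least $c(\Phi)/a$, with $c(\Phi)>0$. To see this, choose $e_j$ outside the range of $\Phi^T$. The equilibrium equation gives $x_1(\phi_j)\ne e_j$. Since $x_a(b)=x_1(ab)/a$, the signal $e_j/a$ is recovered with error $|x_1(\phi_j)-e_j|/a$. So the accuracy of (3) is limited however long it runs.

## 3. A lower bound for smooth networks

### 3.1. Network model

We consider networks of the form

$$\frac{dz}{dt}=Jz-U\psi(Wz+\theta)+Bb+d,\qquad \hat x(b)=Cz(T)+c.\tag{4}$$

The numbers of states and neurons are finite but arbitrary. All coefficients and the initial state are real and independent of $b$. They may depend on $\Phi$, $k$ and $T$, and the coefficients may be bounded piecewise continuous functions of time. The map $\psi$ acts coordinatewise, and different neurons may use different activations. The rows of $W$ are denoted by $w_i^T$.

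**Definition 1.** An activation is *regular* if it is real on the real axis and extends holomorphically to the strip $|\operatorname{Im}u|<\pi/4$, with $|\psi'(u)-1|\le1$ there.

The condition $|\zeta-1|\le1$ is equivalent to $\operatorname{Re}\zeta\ge|\zeta|^2/2$. Therefore tanh is regular, because in the strip

$$\operatorname{Re}\frac1{\tanh'(p+iq)}=\frac{1+\cosh2p\,\cos2q}{2}\ge\frac12.\tag{5}$$

**Definition 2.** Network (4) has *gain* $a>0$, *growth rate* $\mu\in\mathbb R$ and *readout bound* $Q$ if its activations are regular,

$$|w_i|\le a,\qquad\|B\|\le1,\qquad\Lambda(T)\|C\|\le Q,$$

and at each time there are $\gamma_i\ge0$ such that, for all real vectors $\delta$ and $v$,

$$\delta^T(J\delta-Uv)+\sum_i\gamma_iv_i\left(w_i^T\delta-\tfrac12v_i\right)\le\mu|\delta|^2.\tag{6}$$

We call the network *nonexpansive* if this holds with $\mu=0$.

Inequality (6) is the usual quadratic certificate of contraction theory, written for slopes in $[0,2]$; see [10, Lemma 3]. The numbers $a$ and $Q$ are upper bounds and may be enlarged. A bound $\|B\|\le b_{\max}$ is reduced to our normalization by dividing $z$ by $b_{\max}$, which multiplies $a$ and $Q$ by $b_{\max}$. No bound is imposed on $J$ or $U$.

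An important case is *reciprocal* coupling, where $U=W^T\operatorname{diag}(\gamma_i)$. The left side of (6) is then at most $\delta^TJ\delta$, so it suffices that $J+J^T\preceq2\mu I$. Network (3) is of this type, with

$$J=\begin{pmatrix}0&\Phi^T\\-\Phi&0\end{pmatrix},\quad W=a\,(I\;\;0),\quad B=\begin{pmatrix}0\\I\end{pmatrix},\quad C=(I\;\;0).$$

It has $\mu=0$, $A=aT$ and $Q=T$. It remains nonexpansive if the gain follows a schedule bounded by $a$. After the rescaling above, the same is true if an augmented Lagrangian term is added.

### 3.2. Complex measurements

The main observation is that (6) also controls the network when the measurement vector is complex.

**Lemma 1.** *For a network as in Definition 2, put $\rho=\pi/(4A)$. For every real $b^0$, the map $\hat x$ extends holomorphically to the complex ball $|b-b^0|<\rho$, and there*

$$|\hat x(b)-\hat x(b^0)|\le Q|b-b^0|.$$

**Proof.** Regular activations are Lipschitz on the real axis, so the real solution $z^0$ with input $b^0$ exists on $[0,T]$. Let $z$ be the solution with complex input $b$, continued as long as all neuron inputs stay in the strip. Define

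$$\delta=z-z^0,\qquad v=\psi(Wz+\theta)-\psi(Wz^0+\theta).$$

Then $v_i=\zeta_iw_i^T\delta$, where $\zeta_i$ is an average of $\psi_i'$ along a segment in the strip. A disc is convex, so $|\zeta_i-1|\le1$. Hence

$$\operatorname{Re}\left[\bar v_i\left(w_i^T\delta-\tfrac12v_i\right)\right]=|w_i^T\delta|^2\left(\operatorname{Re}\zeta_i-\tfrac12|\zeta_i|^2\right)\ge0.$$

Apply (6) to the real parts of $(\delta,v)$ and to their imaginary parts, and add. We obtain $\operatorname{Re}[\bar\delta^T(J\delta-Uv)]\le\mu|\delta|^2$. Therefore

$$\frac12\frac d{dt}|\delta|^2\le\mu|\delta|^2+|\delta|\,|b-b^0|.$$

Since $\delta(0)=0$, this gives $|\delta(t)|\le\Lambda(t)|b-b^0|$.

The function $\Lambda$ is increasing, so the imaginary part of every neuron input has modulus at most $A|b-b^0|<\pi/4$. Thus the solution stays bounded and away from the boundary of the strip, and it exists up to time $T$. Solutions of a differential equation that is holomorphic in the state and parameter depend holomorphically on the parameter. Multiplying the bound on $\delta(T)$ by $\|C\|$ finishes the proof. □

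The next lemma is a classical argument of Bernstein type.

**Lemma 2.** *Let $r$ be a holomorphic $\mathbb C^n$-valued function on $|\zeta|<\rho$, real on the real axis, with $|r(\zeta)-r(0)|\le M|\zeta|$. Let $\|r\|_\infty$ and $\|r\|_2$ be the maximum and the root mean square of $|r|$ on $[-\rho/2,\rho/2]$. For every integer $L\ge1$,*

$$|r'(0)|\le\frac{2L}\rho\left(\|r\|_\infty+M\rho2^{-L}\right),\qquad |r'(0)|\le\frac{4L^2}\rho\left(\|r\|_2+M\rho2^{-L}\right).\tag{7}$$

**Proof.** By projecting onto the direction of $r'(0)$, we may assume that $r$ is scalar. For $l\ge1$, Cauchy's estimate bounds its $l$-th Taylor coefficient by $M\rho^{1-l}$. So the Taylor polynomial of degree $L$ differs from $r$ by at most $M\rho2^{-L}$ on the interval.

Bernstein's inequality [11, Chapter 4] states that $|p'(0)|\le L\max_{[-1,1]}|p|$ for a polynomial $p$ of degree at most $L$. After rescaling, this gives the first bound.

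It also gives $|P_l'(0)|\le l$ for the Legendre polynomials. The functions $\sqrt{2l+1}\,P_l$ are orthonormal for the uniform probability measure on $[-1,1]$. By the Cauchy–Schwarz inequality, $|p'(0)|$ is at most the root mean square of $p$ times

$$\Big(\sum_{l\le L}(2l+1)l^2\Big)^{1/2}\le L(L+1)\le2L^2.$$

Rescaling gives the second bound. □

### 3.3. Recovery error

A smooth decoder is nearly linear on a small ball, and no linear map inverts $\Phi$ on more than $m$ coordinate directions. A rank obstruction with the same factor $\sqrt{1-m/n}$ appears in [6]. Lemmas 1 and 2 identify the scale at which it applies to a recurrent network.

**Theorem 1.** *Consider a network as in Definition 2. Let $x^0\in\mathbb R^n$, and let $\mathcal I$ be a set of more than $m$ coordinates. Define*

$$\chi=\sqrt{1-\frac m{|\mathcal I|}},\qquad\rho=\frac\pi{4A},\qquad L=\left\lceil2\log_2\frac{40(Q+1)}\chi\right\rceil,$$

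*and let $r_j(s)=\hat x(\Phi(x^0+se_j))-(x^0+se_j)$. Then*

$$\max_{j\in\mathcal I}\ \max_{|s|\le\rho/2}|r_j(s)|\ge\frac{\chi\rho}{4L},\tag{8}$$

$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\int_{-\rho/2}^{\rho/2}|r_j(s)|^2ds\ge\frac{\chi^2\rho^3}{64L^4}.\tag{9}$$

**Proof.** Let $D$ be the Jacobian of $\hat x$ at $\Phi x^0$. Then $r_j'(0)=(D\Phi-I)e_j$. The vectors of $\ker\Phi$ supported on $\mathcal I$ form a space of dimension at least $|\mathcal I|-m$, and $D\Phi-I$ acts on it as $-I$. Computing the Frobenius norm of the columns indexed by $\mathcal I$, we get

$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}|r_j'(0)|^2\ge\chi^2.\tag{10}$$

Since $|\phi_j|=1$, Lemma 1 shows that each $r_j$ satisfies Lemma 2 with $M=Q+1$. From $L^2\le5\cdot2^{L/2}$ and the choice of $L$,

$$2LM2^{-L}\le4L^2M2^{-L}\le20M2^{-L/2}\le\chi/2.$$

By (10), some $j$ has $|r_j'(0)|\ge\chi$. The first bound in (7) then gives (8).

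The second bound in (7), together with (10) and Minkowski's inequality, gives

$$\chi\le\frac{4L^2}\rho\Big(\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\|r_j\|_2^2\Big)^{1/2}+\frac\chi2.$$

This is (9). □

Theorem 1 shows that hard $k$-sparse signals occur near every $(k-1)$-sparse signal. They also occur often enough to affect the mean square error.

**Corollary 1.** *Consider a network as in Definition 2, with $A\ge1$.*

*(i) Its error is at least $c_0/(A\ln(2+Q))$, where $c_0>0$ depends only on $m/n$.*

*(ii) Suppose that $n-k+1>m$. Let $x$ have a uniformly random support of size $k$, with independent identically distributed amplitudes whose density is at least $p_0$ on $[-1/2,1/2]$. Then*

$$\mathbb E|\hat x(\Phi x)-x|^2\ge\frac{c_1p_0}{A^3\ln^4(2+Q)},$$

*where $c_1>0$ depends only on $m/(n-k+1)$.*

**Proof.** Note that $\rho/2<1/2$. For (i), use (8) with $x^0=0$ and all $n$ coordinates. For (ii), draw the support in random order and condition on the first $k-1$ positions and amplitudes. Apply (9) to the remaining $n-k+1$ positions. □

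For $\|C\|\le1$, as in (3), part (i) gives three regimes.

- If $\mu<0$ and $a\ge|\mu|$, then $\Lambda(T)<1/|\mu|$. At every time, the error is at least $c_0|\mu|/(a\ln(2+1/|\mu|))$.
- If $\mu=0$ and $aT\ge1$, the error is at least $c_0/(aT\ln(2+T))$.
- If $\mu>0$ and $a$ are fixed, the error is at least a constant times $e^{-\mu T}/T$ for large $T$.

### 3.4. Other activation functions

The softplus function $\ln(1+e^u)$ is regular, since $1/\psi'=1+e^{-u}$ has real part greater than one in the strip.

The cascade $\tanh(a_0\tanh(a_0x))$ of [1], with $a_0\ge1$, is a regular neuron of gain $4a_0^2$. Indeed, it equals $\psi(4a_0^2x)$ for $\psi(u)=\tanh(a_0\tanh(u/(4a_0)))$. The derivative $\psi'$ is one quarter of a product of two $\operatorname{sech}^2$ factors. For $|\operatorname{Im}w|\le y\le\pi/4$, we have

$$|\operatorname{Im}\tanh w|\le\tan y\le 4y/\pi,\qquad|\arg\operatorname{sech}^2w|\le2y,\qquad|\operatorname{sech}^2w|\le\sec^2y.$$

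So both factors are evaluated at points whose imaginary parts have modulus at most $1/4$. It follows that $|\arg\psi'|\le1<\pi/3$ and $|\psi'|<1$, which imply $|\psi'-1|\le1$.

For tanh neurons, the constant $1/2$ in (6) may be replaced by any $\vartheta\in[1/2,1)$. By the identity in (5), $\tanh'$ lies in the disc $\operatorname{Re}\zeta\ge\vartheta|\zeta|^2$ on the strip of half-width $\arccos\sqrt\vartheta$. Lemma 1 and Theorem 1 then hold, with the same proofs, for $\rho=A^{-1}\arccos\sqrt\vartheta$. The borderline value $\vartheta=1$ is not covered.

## 4. Networks that approach the bound

### 4.1. Loading the measurements

Both constructions have states $y\in\mathbb R^m$ and $p\in\mathbb R^n$, start at zero, and run in two stages. Let

$$\tau=\min\{T/2,\,1/|\mu|\},\qquad T_0=T-\tau,$$

where $\tau=T/2$ if $\mu=0$.

On $[0,T_0]$, we use $dy/dt=\mu y+b$ and $dp/dt=\mu p$. This stage satisfies (6) with $\gamma_i=0$. It ends with $y=\Lambda(T_0)b$ and $p=0$.

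In the second stage, we use the time variable $\sigma=(t-T_0)/\tau\in[0,1]$ and the dynamics

$$\frac{dy}{d\sigma}=-2y,\qquad\frac{dp}{d\sigma}=-2p+G(\sigma,y,p).\tag{11}$$

Thus $y=R(\sigma)b$, where $R(\sigma)=\Lambda(T_0)e^{-2\sigma}$. Since $\Lambda(T)=\Lambda(\tau)+e^{\mu\tau}\Lambda(T_0)\le(1+e)\Lambda(T_0)$, we have

$$R(\sigma)\ge\Lambda(T)/28.\tag{12}$$

In the time variable $\sigma$, the right side of (6) is $\mu\tau|\delta|^2\ge-|\delta|^2$. The leak terms in (11) contribute $-2|\delta|^2$ to the left side. To verify (6), it therefore suffices to show that $G$ and the multiplier terms contribute at most $|\delta|^2$.

### 4.2. A network of the original size

The first construction lowers the weight of the smoothed $l_1$-norm exponentially. Continuation of this kind [12], and the use of inequalities like (2) to obtain linear rates [13], are known for digital algorithms. The additional task here is to respect (6).

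**Theorem 2.** *Suppose that BP uniquely recovers all $k$-sparse vectors, and let $\alpha,\beta$ be as in (2). Let $0<\varepsilon<1$ and $\ell=\ln(2/\varepsilon)$. If $a$, $\mu$ and $T$ satisfy*

$$A\ge\frac{56\,n\beta\sqrt\ell}{\alpha^2\varepsilon},\tag{13}$$

*then there is a network with $n+m$ states, $n$ tanh neurons, gain $a$, growth rate $\mu$ and readout bound $28\beta\sqrt\ell/\alpha$ such that*

$$|\hat x(\Phi x^0+\xi)-x^0|\le\varepsilon$$

*for all $x^0\in\Sigma_k$ and all noise vectors with $|\xi|\le\alpha\varepsilon/(3\beta)$.*

**Proof.** Define

$$\kappa=\frac{4\beta^2\ell}{\alpha^2},\qquad\eta=\frac2{\sqrt\kappa},\qquad E(\sigma)=2e^{-\ell\sigma},\qquad q(\sigma)=\frac{4\ell E(\sigma)}\alpha.$$

In (11), take

$$G=\Phi^T(2\sqrt\kappa\,y-\kappa\Phi p)-\eta R(\sigma)q(\sigma)\tanh(ap).$$

The tanh term is reciprocal, so its contribution to (6) is nonpositive. The linear term contributes

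$$2\sqrt\kappa\,\delta_y^T\Phi\delta_p-\kappa|\Phi\delta_p|^2\le|\delta_y|^2.$$

Hence (6) holds.

Put $x=p/(\eta R)$, and read out $\hat x=x(1)$. By (12), $\Lambda(T)\|C\|\le28/\eta=28\beta\sqrt\ell/\alpha$. The variable $x$ starts at zero and obeys

$$\frac{dx}{d\sigma}=\kappa\Phi^T(b-\Phi x)-q\tanh(gx),\qquad g=a\eta R.$$

By (12) and (13), $g\ge2n/(\alpha\varepsilon)$.

Let $h=x-x^0$. For $u\ge0$, we have $u(1-\tanh u)\le1/2$. Using this, (2) and $E\ge\varepsilon$, we obtain

$$h^T\tanh(gx)\ge|x|_1-|x^0|_1-\frac n{2g}\ge\alpha|h|-\beta|\Phi h|-\frac{\alpha E}4.$$

Also, $q\beta^2/\kappa=\alpha E$ and $\kappa|\xi|\le q\beta/3$. Therefore

$$\begin{aligned}\frac12\frac{d|h|^2}{d\sigma}&\le-\kappa|\Phi h|^2+\frac43q\beta|\Phi h|-q\alpha|h|+\frac14q\alpha E\\&\le q\alpha\left(\frac49E+\frac14E-|h|\right).\end{aligned}$$

Initially, $|h|\le1<E$. At any time when $|h|=E$, the last expression equals $-\frac{11}9\ell E^2$. This is strictly less than $\frac12\,dE^2/d\sigma=-\ell E^2$, so there can be no first such time. Hence $|h(1)|<E(1)=\varepsilon$. □

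For large $A$, Theorem 2 gives error $O(\sqrt{\ln A}/A)$. If $a$ and $\mu\ge0$ are fixed, the corresponding readout has norm at most one for large $T$.

For $\mu=0$, we thus replace the error floor of (3) by $O(\sqrt{\ln T}/T)$, with the same gain and the same number of states. For $\mu>0$, Theorem 2 and Corollary 1 show that the best error with $\|C\|\le1$ is $e^{-\mu T+O(\ln T)}$. The improvement has a cost: the weights vary in time, and the voltage range grows with $\Lambda(T)$.

### 4.3. A network that attains the bound

We now show that the logarithm in the lower bound cannot be removed. In this subsection, every $2k$ columns of $\Phi$ are assumed to be linearly independent, with $2k\le m$. This is the condition for distinct $k$-sparse signals to have distinct measurements. The letter $K$ and all implied constants depend only on $\Phi$ and $k$, and $K$ may change from line to line.

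**Lemma 3.** *For every sufficiently large $\Omega$, there is a finite sum*

$$\mathcal D(b)=\sum_lc_l\cos(\omega_l^Tb+\vartheta_l),\qquad c_l\in\mathbb R^n,$$

*with $|\omega_l|\le\Omega$ and $\sum_l|c_l|\le K$, whose error as a decoder is at most $K/\Omega$.*

**Proof.** For an integer $N\ge1$, consider cosine sums whose frequencies are $O(N)$ and whose coefficients have absolute sum $O(1)$. A fixed number of additions and multiplications preserves these two properties. One such sum is the normalized Fejér kernel

$$f(u)=\left(\frac{\sin(Nu/2)}{N\sin(u/2)}\right)^2=\sum_{|j|<N}\frac{N-|j|}{N^2}\cos(ju).$$

It satisfies $0\le f\le1$, $f(0)=1$, and $|u|f(u)\le\pi/N$ for $|u|\le\pi$.

List the supports of size $k$ as $S_1,S_2,\dots$. Let $X_lb$ be the least squares solution supported on $S_l$, and let $\Pi_l=I-\Phi X_l$, which is an orthogonal projection. Define

$$F_l(b)=\prod_{i=1}^mf\big((\Pi_lb)_i/\sqrt k\big),\qquad H_l=F_l\prod_{j<l}(1-F_j).$$

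Let $b=\Phi x$ with $x\in\Sigma_k$. Then $|b|\le\sqrt k$, and so $F_l(b)|\Pi_lb|\le\pi\sqrt{mk}/N$. At least one $F_l(b)$ equals one. Hence $\sum_lH_l(b)=1$, and $0\le H_l\le F_l$.

The vector $X_lb-x$ is $2k$-sparse, and its image under $\Phi$ is $-\Pi_lb$. Thus $|X_lb-x|\le K|\Pi_lb|$, and

$$\Big|\sum_lH_l(b)X_lb-x\Big|\le K\sum_lF_l(b)|\Pi_lb|\le K/N.$$

It remains to replace the linear factors. Each coordinate of $X_lb$ is a constant times a linear form $u$ with $|u|\le1$ on $|b|\le\sqrt k$. On this range,

$$u=\frac4\pi\sum_{j\ge0}\frac{(-1)^j\sin((2j+1)u)}{(2j+1)^2}.$$

Keeping the first $N$ terms adds an error $O(1/N)$ and gives a cosine sum of the required kind. Finally, take $N=\lfloor\Omega/K\rfloor$ with $K$ large enough. □

We convert this decoder into a network through a Fourier representation by sigmoids, an idea familiar from [14,15].

**Theorem 3.** *Suppose that $2k\le m$ and that every $2k$ columns of $\Phi$ are linearly independent. There are constants $A_0$ and $K$, depending only on $\Phi$ and $k$, with the following property. If $A\ge A_0$ and $Q\ge A^3$, the infimum $\mathcal E$ of the errors at time $T$, over all networks with gain $a$, growth rate $\mu$ and readout bound $Q$, satisfies*

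$$\frac1{KA\ln Q}\le\mathcal E\le\frac K{A\ln Q}.$$

*The upper bound is achieved with tanh neurons.*

**Proof.** The lower bound is Corollary 1. For the upper bound, put

$$A_1=A/28,\qquad\Omega=\frac{A_1\ln Q}{3\pi}.$$

For $A_0$ large, we have $A_1\ge1$ and $\Omega\le Q^{1/2}$, and Lemma 3 applies.

For $0<\omega\le\Omega$, let $\nu=\pi\omega/(2A_1)$. Then $\sinh\nu/\nu\le e^\nu\le Q^{1/6}$, and

$$\cos(\omega u+\vartheta)=\cos\vartheta-\frac{\omega\sinh\nu}{2\nu}\int_{\mathbb R}\big[\tanh(A_1(u-s))+\tanh(A_1s)\big]\sin(\omega s+\vartheta)\,ds.\tag{14}$$

Indeed, the two sides agree at $u=0$. Their derivatives agree because $\int_{\mathbb R}\operatorname{sech}^2(t)\cos(\omega t/A_1)\,dt=2\nu/\sinh\nu$.

For $|u|\le\sqrt k\le|s|$, the bracket in (14) has modulus at most $2e^{-2A_1(|s|-\sqrt k)}$. Restricting the integral to $|s|\le\sqrt k+\ln Q$ therefore changes (14) by at most $\Omega Q^{1/6}Q^{-2}\le1/\Omega$. A sufficiently fine Riemann sum adds at most another $1/\Omega$, uniformly for $|u|\le\sqrt k$. In that sum, the coefficients of the terms $\tanh(A_1(u-s))$ have absolute sum at most $\Omega Q^{1/6}(\sqrt k+\ln Q)$.

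Apply this to each nonconstant term of $\mathcal D$, with $u=\omega_l^Tb/|\omega_l|$. We obtain a decoder

$$\tilde x(b)=c+\sum_if_i\tanh(A_1u_i^Tb+\theta_i),\qquad|u_i|=1,$$

with error at most $K/\Omega$ and

$$\sum_i|f_i|\le V:=KAQ^{1/6}\ln^2Q.$$

Now use (11) with

$$G=\frac1{aV}\sum_if_i\tanh\left(\frac{A_1}{R(\sigma)}u_i^Ty+\theta_i\right).$$

By (12), the gain is at most $a$. Choose $\gamma_i=|f_i|/(a^2V)$. The contribution of $G$ and the multiplier terms to (6) is at most

$$\sum_i\frac{|f_i|}V\left[\frac{|v_i|}a\big(|\delta_p|+|\delta_y|\big)-\frac{v_i^2}{2a^2}\right]\le\frac12\big(|\delta_p|+|\delta_y|\big)^2\le|\delta|^2.$$

So the network has growth rate $\mu$.

Since $y=R(\sigma)b$, the term $G$ is constant along the trajectory. At the final time,

$$p=\frac{1-e^{-2}}{2aV}\big(\tilde x(b)-c\big).$$

Thus $\tilde x(b)$ can be read out with $\|C\|\le3aV$. Since $A\le Q^{1/3}$, for $A_0$ large we have

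$$\Lambda(T)\|C\|\le3AV\le KQ^{5/6}\ln^2Q\le Q.$$

The error $K/\Omega$ has the required order. □

For example, fix $a$, let $\mu=0$, and allow $\|C\|\le T^3$. Then $Q=T^4$, and Theorem 3 shows that the optimal error is $\Theta(1/(T\ln T))$.

## 5. Conclusion

We bounded the recovery accuracy of networks with regular activations, bounded input weights and the certificate (6). At fixed gain, and with a polynomially bounded readout, no nonexpansive network in this class has error of smaller order than $1/(T\ln T)$. When sparse signals are identifiable, that order is attained. When BP succeeds, a network of the same size as the LPNN comes within a factor $O(\ln^{3/2}T)$ of it.

The lower bound does not cover threshold units, or globally stable networks in general. It also does not cover the noisy model of [1], in which the Lagrange neuron multiplies the input. The network of Theorem 3 establishes sharpness, but we have not bounded its number of neurons. The exact logarithmic factor remains open for $Q<A^3$ and for networks with $O(n)$ neurons.

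## References

[1] C.-S. Leung, J. Sum, A.G. Constantinides, Recurrent networks for compressive sampling, Neurocomputing 129 (2014) 298–305.

[2] S. Zhang, A.G. Constantinides, Lagrange programming neural networks, IEEE Trans. Circuits Syst. II 39 (1992) 441–452.

[3] R. Feng, C.-S. Leung, A.G. Constantinides, W.-J. Zeng, Lagrange programming neural network for nondifferentiable optimization problems in sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 28 (2017) 2395–2407.

[4] H. Wang, R. Feng, C.-S. Leung, J. Sum, A.G. Constantinides, A globally stable LPNN model for sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 34 (2023) 5218–5226.

[5] A. Balavoine, J. Romberg, C.J. Rozell, Convergence and rate analysis of neural networks for sparse approximation, IEEE Trans. Neural Netw. Learn. Syst. 23 (2012) 1377–1389.

[6] S. Bamberger, R. Heckel, F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, arXiv:2308.02836.

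[7] A. De Marinis, D. Murari, E. Celledoni, N. Guglielmi, B. Owren, F. Tudisco, Approximation properties of neural ODEs, arXiv:2503.15696.

[8] Depth bounds for 1-Lipschitz neural networks, arXiv:2612.49038.

[9] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[10] A. Gokhale, A.V. Proskurnikov, Y. Kawano, F. Bullo, Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning, arXiv:2604.00119.

[11] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, 1993.

[12] L. Xiao, T. Zhang, A proximal-gradient homotopy method for the sparse least-squares problem, SIAM J. Optim. 23 (2013) 1062–1091.

[13] V. Roulet, N. Boumal, A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, Inf. Inference 9 (2020) 1–32.

[14] K. Funahashi, On the approximate realization of continuous mappings by neural networks, Neural Networks 2 (1989) 183–192.

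[15] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Trans. Inf. Theory 39 (1993) 930–945.
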